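# Counting Triangles by Counting Returns: A Short Proof for Permutation-Sensitive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the triangles at a node is a standard test of the expressivity of Graph Neural Networks (GNNs). Huang, Wang, Li and He state that a GNN with a recurrent aggregator passes this test, to any relative accuracy, with a number of samples proportional to the degree times a mixing time. Their argument uses a ratio of two estimators, a Markov chain on triples, a concentration theorem for Markov chains, and universal approximation. In this work, we prove the theorem by counting how often a random walk returns to the central node. The analysis consists of two short moment computations and Chebyshev's inequality, and the aggregator has seven hidden units. Moreover, the mixing time disappears from the bound. We also include short proofs of the accompanying results on permutation sampling and the Weisfeiler-Lehman (WL) tests.

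## 1 Introduction

A message-passing GNN sees the neighbors of a node as an unordered multiset. This makes it invariant to node orderings, but it cannot count triangles [2]. A well-studied remedy is to sample a sequence of nodes and feed it to a Recurrent Neural Network (RNN) [3, 4].

Huang et al. [1] support this remedy with their main expressivity theorem [1, Theorem 4]. Suppose that the nodes are distinguishable and carry their degrees as features. The theorem says that a GNN with RNN aggregators can estimate the number $\tau_v$ of triangles at a node $v$ of degree $d_v$ from

$$
\mathcal O\!\left(\frac{d_v(2d_v+\tau_v)\,\mathfrak t}{d_v+\tau_v}\right) \tag{1}
$$

samples, with any fixed relative error $\epsilon\le 1/8$ and failure probability $\delta$. The samples are the steps of a random walk on $v$ and its neighbors, and $\mathfrak t\ge1$ is the mixing time of that walk.

The proof in [1] adapts tools designed for arbitrary graphs. However, the graph on which this walk moves is special, since $v$ is adjacent to every other node. A tour from $v$ back to $v$ can therefore end at any step after the first. This observation bounds the variance of the tour length, while its mean determines $\tau_v$. We deduce that $\mathcal O(d_v)$ samples suffice. Since the expression in (1) is at least $d_v$, this gives the theorem at full strength.

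## 2 Related Work

**Permutation-Sensitive Aggregation.** GraphSAGE [3] can approximate clustering coefficients when node features are distinct, and Relational Pooling [4] averages an order-dependent function over node orderings. The only earlier argument for (1) that we know is [1, Appendix H.2]. It combines the estimator of Hardiman and Katzir [5] with the Chernoff-Hoeffding bound of Chung et al. [6].

**Estimation from Return Times.** By Kac's formula [7], a mean return time determines the number of edges of a graph, as Benjamini et al. [8] note. Cooper et al. [9] and Avrachenkov et al. [10] build estimators from independent tours. Our estimator is of this known type, and the mean in Lemma 1 is a case of Kac's formula. The general variance bound in [10] uses the spectral gap and does not shrink when triangles are rare. For $\tau_v=1$, it would require at least order $d_v^2$ steps.

**Arrangements and Node Marking.** The permutation sampling theorem of [1] is Walecki's classical result [11]. Describing his zigzag through sums of endpoints is folklore; see [12] for sums along Hamiltonian cycles. Papp and Wattenhofer [13] separate the rook's graph from the Shrikhande graph with two marked nodes. Nerem et al. [14] attach pendant paths to exploit random features while preserving WL-equivalence.

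***Relations to This Work.*** (*i*) Our contribution is the proof of Theorem 2, which rests on an elementary variance bound proportional to $\tau_v$. (*ii*) That proof uses no result from the works above. (*iii*) Theorem 3 and Proposition 4 cover the other headline claims of [1], and we claim no new idea for them.

## 3 Counting Incidence Triangles via Return Times

In this section, we define the estimator, implement it as a network, and state its guarantee. We then turn to the remaining results of [1]. The appendices contain the full proofs.

### 3.1 Preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph with degrees at most $\Delta$. Fix a node $v$ with neighbor set $\mathcal N(v)$, and write $d=d_v$ and $\tau=\tau_v$. Isolated nodes will output $0$, so assume $d\ge1$.

Call an edge *inner* if both of its ends lie in $\mathcal N(v)$. There are exactly $\tau$ inner edges. Let $c_u$ be the number of inner edges at $u\in\mathcal N(v)$, and let

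$$
\mu=\frac{2\tau}{d},\qquad b=\max_{u\in\mathcal N(v)}c_u
$$

be the average and the maximum of these numbers.

As in [1], the samples come from the simple random walk $X_0,X_1,\dots$ on the subgraph induced by $\{v\}\cup\mathcal N(v)$. We start at $X_0=v$, so no stationary initial sample is needed.

### 3.2 Tour Sampling Strategy

The visits to $v$ cut the walk into independent, identically distributed *tours*. A tour consists of a step out of $v$, some number $L\ge0$ of steps along inner edges, and a step back.

**Lemma 1.** *We have $\mathbb E[L]=\mu$ and $\mathbb E[L(L-1)]\le 2b\mu$.*

The proof is in Appendix A.1. Thus a tour has mean length $2+2\tau/d$. If the walk returns to $v$ exactly $K$ times in $r$ steps, we estimate $\tau$ by

$$
z_v=\frac d2\left(\frac rK-2\right), \tag{2}
$$

with $z_v=0$ when $K=0$.

### 3.3 Network Architecture

The nodes are distinguishable, that is, they carry distinct identifier vectors. A suitable affine map turns these into numbers $\iota(u)\in[1,B]$, for some $B$, that are pairwise at least $1$ apart. Write $[t]_+=\max(t,0)$.

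The aggregator starts in the state $(f,p,\kappa)=(0,0,0)$ and reads $\iota(X_0),\dots,\iota(X_r)$. On input $\iota$, it performs the simultaneous updates

$$
f\leftarrow 1,\qquad p\leftarrow p+[\iota-Bf]_+,\qquad \kappa\leftarrow\kappa+\big[1-|\iota-p|\big]_+ .
$$

The first input sets $p=\iota(v)$ and leaves $\kappa=0$. After that, $p$ stays fixed and $\kappa$ increases by one exactly at the returns to $v$. Hence $\kappa$ ends at $K$.

Since $[1-|t|]_+=[t+1]_+-2[t]_++[t-1]_+$, the new state is linear in seven ReLU units. These are the three just displayed, with $t=\iota-p$, together with $[1]_+$, $[p]_+$, $[\kappa]_+$ and $[\iota-Bf]_+$. So the aggregator is a simple recurrent network with seven hidden units.

Let the walk length $r=r(d)$ depend only on the degree, and put $R=\max_{d\le\Delta}r(d)$. Adding a multiple of the degree feature of $v$ gives the integer $K+(R+1)d$. This integer determines $(d,K)$ and takes finitely many values. By piecewise linear interpolation, an output network with one hidden ReLU layer maps it exactly to (2). The parameters depend only on $\Delta$, the identifiers and $r(\cdot)$, and not otherwise on the edges.

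### 3.4 Expressivity Analysis

**Theorem 2.** *Suppose that each node carries its degree and a distinct identifier. Let $0<\epsilon\le1$ and $0<\delta<1$, and let $r(d)\ge 72d/(\epsilon^2\delta)$ be even. After $r(d_v)$ steps of the walk at $v$, the network of Section 3.3 satisfies*

$$
\Pr\big(|z_v-\tau_v|\le\epsilon\tau_v\big)\ge1-\delta\qquad\text{for every }v\in\mathcal V.
$$

For $\tau_v>0$, this is the conclusion of [1, Theorem 4], within the sample bound (1). For $\tau_v=0$, where the ratio $z_v/\tau_v$ is undefined, the output is exactly $0$.

The idea is as follows. By Lemma 1, about $b/\mu$ tours determine $\mu$ to a fixed relative accuracy. They take about $(b/\mu)(2+\mu)=bd/\tau+b$ steps. This is at most $2d$, because $b\le\tau$ and $b\le d$. Appendix A.2 gives the complete argument.

**Remark.** The result transfers to any recurrent architecture with the universal approximation property assumed in [1]. There are finitely many possible input sequences. For $\tau_v\ge1$, apply the theorem with $\epsilon/2$ and approximate (2) to within $\epsilon/2$.

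**Complexity.** Table 1 compares the two arguments. Bound (1) treats $\epsilon$ and $\delta$ as constants. Appendix B recovers the dependence $\epsilon^{-2}\ln(2/\delta)$ found inside the argument of [1], and shows that linear growth in $d_v$ is necessary for this sampler.

*Table 1: Ingredients of the two arguments.*

| | Huang et al. [1] | This work |
|---|---|---|
| Read at each step | Induced degree and an adjacency test | Whether the node is $v$ |
| Statistic | Ratio of two weighted averages | One counter |
| Auxiliary objects | Chain on triples, artificial node | None |
| Concentration | Chernoff-Hoeffding for Markov chains | Chebyshev |
| Aggregator | Universal approximation | Seven explicit units |
| Samples | $\mathcal O(d_v\mathfrak t)$ | $\mathcal O(d_v)$ |

The new proof also avoids two steps of [1, Appendix H.2] that need repair. First, the triangle counts of the nodes of the induced subgraph are taken there to sum to $3\tau_v$. For $K_4$, the sum is $12$ while $3\tau_v=9$. Second, the artificial node yields an estimate of $d_v+\tau_v$, and subtracting $d_v$ does not preserve relative error.

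### 3.5 Permutation Sampling and the WL Tests

An *arrangement* of $n$ neighbors is a cyclic ordering, and it *covers* its $n$ consecutive pairs. The next result is [1, Theorem 1].

**Theorem 3** (Walecki). *For $n\ge3$, the largest number of arrangements that pairwise cover no common pair is $\lfloor(n-1)/2\rfloor$. The smallest number that together cover all pairs is $\lfloor n/2\rfloor$.*

Appendix C proves both claims without distinguishing the parity of $n$. It also identifies the generator $\sigma$ of the group $\mathfrak G$ in the PG-GNN layer of [1, Eq. (4)]:

$$
h_v\leftarrow\sum_{g\in\mathfrak G}\mathrm{RNN}(h_v,h_{gu_1},\dots,h_{gu_n},h_v). \tag{3}
$$

Here $u_1,\dots,u_n$ is a random numbering of $\mathcal N(v)$, and we let the RNN include an output network.

Because (3) depends on the numbering, the comparison with WL in [1, Proposition 5] needs a definition. We say that PG-GNN *separates* two graphs if, for some parameters, their output distributions differ. Isomorphic graphs are never separated in this sense.

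**Proposition 4.** *Without identifiers, PG-GNN separates every pair of graphs that 2-WL separates, and also a pair that 3-WL does not.*

The proof is in Appendix D.

## 4 Conclusion and Future Work

A single counter estimates the number of triangles at a node from linearly many samples, and its analysis needs only two moments of a tour. Once the central node is known, the counter ignores the order of its inputs. The structural information in this theorem therefore comes from the sampler. It would be interesting to find an equally simple statistic for larger cliques.

## A Proofs About Return Times

### A.1 Proof of Lemma 1

**Proof.** Let $g(u)$ be the expected number of inner steps that a walk from $u\in\mathcal N(v)$ takes before reaching $v$. It is finite, since the walk moves on a finite connected graph. Conditioning on the first step gives

$$
(c_u+1)\,g(u)=\sum_{w\in\mathcal N(u)\cap\mathcal N(v)}\big(1+g(w)\big).
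$$

Summed over $u$, the right side becomes $2\tau+\sum_w c_w\,g(w)$. Hence $\sum_u g(u)=2\tau$. A tour begins by moving to a uniformly random neighbor, so $\mathbb E[L]=2\tau/d=\mu$.

At any neighbor $u$, the tour is $c_u\le b$ times as likely to continue as to end. Conditioning on its position after $j$ inner steps gives

$$
\Pr(L>j)\le b\,\Pr(L=j)\qquad(j\ge0). \tag{4}
$$

Therefore $\mathbb E[L(L-1)/2]=\sum_j j\Pr(L>j)\le b\sum_j j\Pr(L=j)=b\mu$. $\Box$

### A.2 Proof of Theorem 2

**Proof.** By Section 3.3, the network outputs (2). If $\tau=0$, every tour has two steps, so $K=r/2$ and $z_v=0$.

Let $\tau\ge1$, so that $\max(1,\mu)\le b\le\min(\tau,d)$. Then

$$
2+2\mu\le4b,\qquad b(2+2\mu)\le 2\tau+2d\mu=3d\mu. \tag{5}
$$

The time $T_k$ of the $k$-th return is a sum of $k$ independent copies of $2+L$. By Lemma 1,

$$
\mathbb E[T_k]=k(2+\mu),\qquad \operatorname{Var}(T_k)\le k(2b+1)\mu\le 3bk\mu .
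$$

Put $a_\pm=2+(1\pm\epsilon)\mu$ and $k_\pm=\lceil r/a_\pm\rceil$. For either $k=k_\pm$, (5) gives

$$
k\mu\ \ge\ \frac{r\mu}{2+2\mu}\ \ge\ \frac{rb}{3d}\ \ge\ \frac{24b}{\epsilon^2\delta}. \tag{6}
$$

In particular, $a_+\le4b\le\epsilon k_+\mu/2$.

By (2), we have $|z_v-\tau|\le\epsilon\tau$ whenever $r/a_+\le K\le r/a_-$. There are two ways for this condition to fail.

- If $K>r/a_-$, then $K\ge k_-$, so $T_{k_-}\le r\le k_-a_-=\mathbb E[T_{k_-}]-\epsilon k_-\mu$.
- If $K<r/a_+$, then $K<k_+$, so $T_{k_+}>r>(k_+-1)a_+\ge\mathbb E[T_{k_+}]+\epsilon k_+\mu/2$.

By Chebyshev's inequality and (6), each has probability at most

$$
\frac{3bk\mu}{(\epsilon k\mu/2)^2}=\frac{12b}{\epsilon^2k\mu}\le\frac\delta2. \qquad\Box
$$

## B Further Analysis of Sampling Complexity

Neither remark below is needed for Theorem 2.

**Dependence on $\delta$.** *Theorem 2 also holds for even $r\ge192\,d\,\epsilon^{-2}\ln(2/\delta)$.*

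Multiply (4) by $\binom ji$ and sum over $j$. This gives $\mathbb E\binom L{i+1}\le b\,\mathbb E\binom Li$, so $\mathbb E\binom Li\le\mu b^{i-1}$ for $i\ge1$. For $|s|\le1/(2b)$, the binomial theorem then yields

$$
\mathbb E(1+s)^L\le\exp(\mu s+2b\mu s^2).
$$

Take $\eta=\epsilon/2$ and $s=\pm\eta/(8b)$. Since $\ln(1+s)\ge s-s^2$, the event $\pm(T_k-\mathbb E[T_k])\ge\eta k\mu$ implies

$$
(1+s)^{T_k-2k}\ge\exp\big(k\mu(s+\eta|s|-2s^2)\big).
$$

By Markov's inequality, its probability is at most

$$
\exp\big(-k\mu(\eta|s|-4bs^2)\big)=\exp\big(-\epsilon^2k\mu/(64b)\big).
$$

For $k=k_\pm$, we now have $k\mu/b\ge r/(3d)\ge64\epsilon^{-2}\ln(2/\delta)$. Thus $4b\le\epsilon k_+\mu/2$ still holds, and each failure event in Appendix A.2 has probability at most $\delta/2$. $\Box$

**Dependence on $d$.** *Let $\epsilon\le1/8$, $d\ge4$, and $r$ be even. An estimator that reads only the identifiers and degrees along the walk needs $r\ge(1-2\delta)d$ in the worst case.*

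Compare a star with one inner edge to the same graph with a second, disjoint inner edge. The observations can be coupled until the walk visits an end of the second edge. The walk leaves $v$ at most $r/2$ times, so this happens with probability at most $(r/2)(2/d)=r/d$. No output is accurate for both $\tau=1$ and $\tau=2$. Hence $1-2\delta\le r/d$. $\Box$

## C Proof of Theorem 3

**Proof.** Arrangements are Hamiltonian cycles of the complete graph $K_n$. Each uses $n$ of its $n(n-1)/2$ edges, so neither number can be improved.

Put $q=n-1$ and label the nodes by $\mathbb Z_q\cup\{\infty\}$. Give the edge $xy$ the color $x+y$ and the edge $x\infty$ the color $2x$. Each $x\in\mathbb Z_q$ then meets each color exactly once.

Let $w_0,w_1,w_2,\ldots=0,-1,1,-2,2,\ldots$. The first $q$ terms form an interval of integers, so $C=(\infty,w_0,\dots,w_{q-1})$ is a Hamiltonian cycle. Consecutive terms sum to $-1$ or $0$. Also $2w_0=0$, and $2w_{q-1}\equiv w_{q-1}+w_q$ because $|w_q-w_{q-1}|=q$. Thus $C$ uses only the colors $-1$ and $0$. It has two edges at each $x\in\mathbb Z_q$, so it contains every edge of these colors.

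The translate $C+i$, with $\infty$ fixed, therefore consists of all edges of colors $2i-1$ and $2i$. The translates with $0\le i<m$ are edge-disjoint if $2m\le q$, and they cover all edges if $2m\ge q$. Take $m=\lfloor q/2\rfloor$ and $m=\lceil q/2\rceil=\lfloor n/2\rfloor$, respectively. $\Box$

**Remark.** For odd $n$, number the nodes $1,\dots,n$ along $C$. Translation by $1$ is then $\sigma=(2\ 4\ \cdots\ n{-}1\ \ n\ \cdots\ 5\ 3)$.

For even $n$, apply the construction to $n+1$ nodes and delete $\infty$ before numbering. Translation by $1$ is then $\sigma=(1\ 3\ \cdots\ n{-}1\ \ n\ \cdots\ 4\ 2)$, and the first $n/2$ translates still cover all pairs.

These are the generators in [1, Eq. (2)]. In both cases the modulus $q$ is even and $w_{q-1-j}\equiv w_j+q/2$. Hence the second half of the orbit reverses the first, and every pair is covered in both directions.

## D Proof of Proposition 4

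We use three standard facts, with the WL tests indexed as in [1].

- 2-WL is equivalent to color refinement [15].
- 3-WL fails to separate two graphs exactly when Duplicator wins the bijective game with three pebble pairs [15, 16].
- 3-WL does not separate the $4\times4$ rook's graph from the Shrikhande graph. Both are 6-regular, and only the former contains a 4-clique [17].

**Proof.** An RNN with an output network realizes any function on a finite set of sequences. Indeed, choose an affine map $\ell$ that is positive and injective on the inputs that occur, and run $y\leftarrow\theta y+\ell(x)$ from $y=0$. Distinct sequences give distinct polynomials in $\theta$. A generic $\theta>0$ separates them, and the output network interpolates.

Thus, on any two given graphs, (3) can compute any function of a node's state and the multiset of its neighbors' states: each summand returns the desired value divided by $|\mathfrak G|$. In particular, it can run color refinement with one-hot colors, whose sum is the color histogram. This proves the first claim.

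For the second, attach a leaf to every node of the rook's graph and of the Shrikhande graph, and use degrees as features. Duplicator still wins by treating a pebble on a leaf as a pebble on its neighbor and extending each bijection to the leaves. So 3-WL does not separate the new graphs.

Each original node now has $n=7$ neighbors, and hence every $g\in\mathfrak G$ fixes $u_1$. Let the first layer *mark* a node exactly when its $u_1$ is a leaf. Every set of original nodes is the marked set with positive probability. The histogram after two further rounds of color refinement determines whether both of the following hold:

- exactly two nodes are marked, and they are adjacent;
- some two adjacent nodes each have two marked neighbors.

Together, these say that the marked nodes form an edge of a 4-clique. This event has positive probability in the first graph and is impossible in the second. Hence the output distributions differ. $\Box$

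**Remark.** The argument in [1] uses the same two graphs without leaves. With degree features alone, all their nodes have equal states in every layer of (3). Some asymmetry, such as leaves or identifiers, is therefore needed.
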